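# SHARP SENSITIVITY THEOREMS FOR DETERMINISTIC METHODS FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the output of a deterministic method for a variational inequality depends on the data. The mappings are monotone and 1-Lipschitz on the unit ball of an infinite-dimensional Hilbert space. Let $\varepsilon$ be small and let $N$ be at least a constant multiple of $1/\varepsilon$. Among all methods that reach residual $\varepsilon$ in $N$ evaluations, the least Lipschitz constant of the output with respect to the mapping is $\Theta(\varepsilon^{-1})\exp(\Theta(1/(N\varepsilon^2)))$. The lower bound assumes only that the method is Borel measurable. The upper bound is attained by an anchored form of Tseng's extragradient method. We also show that no step that uses a bounded number of evaluations, and whose length is comparable to the residual, is nonexpansive for all such mappings.

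## 1. INTRODUCTION

Throughout, $H$ is a separable infinite-dimensional real Hilbert space with closed unit ball $\mathbb B$, and $C\subseteq H$ is nonempty, closed and convex. We write $\mathcal M(C)$ for the class of mappings $A:C\to H$ such that
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le\|x-y\|\qquad(x,y\in C).$$
It contains the 1-inverse strongly monotone mappings, which satisfy $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,z-x^*\rangle\ge0\qquad(z\in C).\tag{1.1}$$
Its solutions are the zeros of the residual $r_A(x)=\|x-P_C(x-Ax)\|$, where $P_C$ is the metric projection.

If $A$ is 1-inverse strongly monotone, then $P_C(I-A)$ is nonexpansive, and (1.1) becomes a fixed point problem for an explicit nonexpansive mapping. Takahashi and Toyoda [16] used this to find a solution of (1.1) that is also fixed by a second nonexpansive mapping. For general $A\in\mathcal M(C)$ the reduction fails. Nadezhkina and Takahashi [12] therefore used Korpelevich's extragradient step [10], while Wang and Xu [18] used Tseng's step [17]:
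$$y=P_C(x-\lambda Ax),\qquad x^+=P_C\big(y-\lambda(Ay-Ax)\big),\qquad 0<\lambda<1.\tag{1.2}$$
These steps do not increase the distance to a solution. They may, however, increase the distance between two trajectories, as Gorbunov, Loizou and Gidel showed [8]. Could a better step avoid this? If not, how much expansion must a fast method accumulate?

Counting evaluations does not reveal the difference. For both classes, $O(1/\varepsilon)$ evaluations give residual $\varepsilon$, and this is the optimal order in the standard models [4, 7, 11, 14, 20].

Several works address stability. Chen, Jin and Yu [6] obtained polynomial trade-offs between stability and speed in convex minimization. Attia and Koren [2] proved that Nesterov's accelerated gradient method is exponentially unstable. For saddle point problems, Zhang, Yang, Karbasi and He [21] bounded the amplification of errors by the extragradient method by an exponential factor. They also showed that perturbations of a size *prescribed in advance* can be controlled at a logarithmic extra cost. We know of no earlier exponential lower bound that holds for all methods.

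Let $X_A$ be the output of a method applied to $A$. Define the *sensitivity* of the method as
$$\sup_{A\ne A'}\frac{\|X_A-X_{A'}\|}{\|A-A'\|_\infty},\qquad \|A-A'\|_\infty=\sup_{x\in C}\|Ax-A'x\|.$$
Let $K(N,\varepsilon)$ be the infimum of the sensitivity on $\mathcal M(\mathbb B)$ over all deterministic $N$-evaluation methods that guarantee $r_A(X_A)\le\varepsilon$ on this class. We prove that there are absolute constants $\kappa_1,\kappa_2>0$ such that
$$\frac{\kappa_1}{\varepsilon}\exp\Big(\frac{\kappa_1}{N\varepsilon^2}\Big)\le K(N,\varepsilon)\le\frac{\kappa_2}{\varepsilon}\exp\Big(\frac{\kappa_2}{N\varepsilon^2}\Big)\qquad\Big(0<\varepsilon\le\frac1{120},\ N\ge\frac{672}\varepsilon\Big).\tag{1.3}$$
Thus every deterministic method with $N=O(1/\varepsilon)$ has worst-case sensitivity exponential in $1/\varepsilon$. Polynomial sensitivity costs order $1/(\varepsilon^2\log(1/\varepsilon))$ evaluations.

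For 1-inverse strongly monotone mappings, by contrast, Halpern's iteration for $P_C(I-A)$ has both cost and sensitivity $O(1/\varepsilon)$ (see Lemma 2.2). So the two classes have nearly quadratically different complexity once stability is required.

Section 2 fixes the computational model and collects two lemmas. Section 3 proves the lower bound and rules out nonexpansive substitutes for (1.2). Section 4 proves the upper bound.

## 2. PRELIMINARY AND NOTATION

Let $N_C$ be the normal cone mapping of $C$. For $A\in\mathcal M(C)$, the sum $A+N_C$ is maximal monotone [15, Theorem 3]. The resolvent $J$ of a maximal monotone mapping is everywhere defined and firmly nonexpansive [3]:
$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** An *$N$-evaluation method on $C$* consists of Borel maps $\varphi_1,\dots,\varphi_{N+1}$ with values in $C$. Given a mapping $A$ and an input $b$, it computes
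$$q_k=\varphi_k(b,Aq_1,\dots,Aq_{k-1}),\qquad 1\le k\le N+1,$$
and outputs $X_A(b)=q_{N+1}$. When there is no input we write $X_A$.

No continuity, linear span or memory restriction is imposed. Adaptive step sizes, inertia, anchoring and hybrid projections are all allowed, and so is stopping early.

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive, let $p_0\in C$, and put $p_{k+1}=\frac1{k+2}p_0+\frac{k+1}{k+2}Tp_k$.*

*(a) If $Tz=z$, then $\|p_k-Tp_k\|\le2\|p_0-z\|/(k+1)$.*

*(b) If $(p_k')\subset C$ is generated in the same way by a mapping within uniform distance $e$ of $T$, then $\|p_k-p_k'\|\le\|p_0-p_0'\|+ke$.*

Part (a) is Lieder's theorem [11], applied to $TP_C$. Part (b) follows by induction.

For $L,\eta\ge0$, we say that a mapping $G$ of a Euclidean space has *type $(L,\eta)$* if $G$ is $L$-Lipschitz and $G+\eta I$ is monotone. The next lemma uses a logarithmic cutoff, a device familiar from the theory of maps with small strain [9].

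**Lemma 2.3.** *Let $\gamma,\rho>0$ and $\vartheta=e^{-3/\gamma}$. Let $G_0,G_1$ have type $(L,\eta)$ with $L\le1$, and suppose $\|G_0c-G_1c\|\le\vartheta\rho$. Put*
$$\chi(x)=\min\Big\{1,\frac\gamma3\log^+\frac{\|x-c\|}{\vartheta\rho}\Big\},\qquad G=\chi G_0+(1-\chi)G_1.$$
*Then $G$ has type $(L+\gamma,\eta+\gamma)$. Moreover, $G=G_1$ on $B(c,\vartheta\rho)$, $G=G_0$ outside $B(c,\rho)$, and $\|G-G_0\|_\infty\le3\rho$.*

*Proof.* Let $m(x)=\max\{\|x-c\|,\vartheta\rho\}$, so that $\|G_0x-G_1x\|\le3m(x)$. The last three assertions follow at once. If $m(y)\le m(x)$, then $|\chi(x)-\chi(y)|\le\gamma\|x-y\|/(3m(y))$. Hence the last term in
$$Gx-Gy=\chi(x)(G_0x-G_0y)+(1-\chi(x))(G_1x-G_1y)+(\chi(x)-\chi(y))(G_0y-G_1y)$$
has norm at most $\gamma\|x-y\|$. This gives the type. ∎

We call this operation *inserting $G_1$ into $G_0$ at $c$ with radius $\rho$*. Our remaining notation is:

- $B(c,\rho)$: the closed ball with centre $c$ and radius $\rho$;
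- $\mathcal M_0=\{F\in\mathcal M(H):F0=0\}$;
- $J_{\tau F}=(I+\tau F)^{-1}$, which maps $\mathbb B$ into $\mathbb B$ when $F\in\mathcal M_0$.

## 3. LOWER BOUND THEOREMS

The resolvent is nonexpansive. Our first theorem shows that even a rough approximation of it must be far from nonexpansive if it uses far fewer than $\tau^2$ evaluations.

**Theorem 3.1.** *Let $R\ge1$ and consider an $N$-evaluation method on $R\mathbb B$. Suppose that*

*(a) $N\ge\tau\ge1$;*

*(b) $\|X_F(b)-J_{\tau F}b\|\le1/30$ for all $F\in\mathcal M_0$ and $b\in\mathbb B$.*

*Then there are $F\in\mathcal M_0$ and distinct $b_1,b_2\in\mathbb B$ such that*
$$\|X_F(b_1)-X_F(b_2)\|\ge\frac1{200}\exp\Big(\frac{\tau^2}{1200N}\Big)\|b_1-b_2\|.$$

The idea is to force two runs to follow isometric copies of one sequence of answers. At each new query, the answers in the two runs differ in a fresh orthogonal direction, by an amount proportional to the separation already present. A linear map $\Lambda$ records this separation.

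The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [13] and a random embedding as in Woodworth and Srebro [19]. Changing the derivative of the data near the iterates is also the mechanism of [2].

*Proof.* Put $n=\lfloor\tau^2/(400N)\rfloor$. If $n=0$, take $F=0$ and opposite unit vectors $b_1,b_2$. The difference quotient is then at least $29/30$, which suffices. Assume $n\ge1$, and set
$$t=\frac n\tau\le\frac1{400},\qquad \eta=\frac1{400\tau},\qquad\gamma=\frac\eta{N+4},\qquad\vartheta=e^{-3/\gamma}.$$
All insertions below use this $\gamma$.

**Step 1. A linear problem.** Let $E=\mathbb R^{3n+N}$, with standard basis $(e_j)$. Let $Q$ be the shift $e_j\mapsto e_{j+1}$, which sends the last basis vector to $0$. Put
$$D=t(I-Q),\qquad b=n^{-1/2}(e_1+\dots+e_n),\qquad w=(I+\tau D)^{-1}b.$$
Then $D$ has type $(1/4,0)$ and $\|w\|\le1$. Define a second norm on $E$ by
$$|x|_*^2=\sum_j4^{\max\{j-n,0\}}\langle x,e_j\rangle^2.$$
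We have $|b|_*=1$ and $|Dx|_*\le3t|x|_*$.

Let $\sigma=n/(n+1)$, so that $1/e\le\sigma^n\le1/2$. Solving $((n+1)I-nQ)w=b$ gives
$$\langle w,e_j\rangle=n^{-1/2}(1-\sigma^n)\sigma^{j-n}\qquad(j\ge n).$$
The block of $w$ with indices $2n<j\le3n$ therefore has norm at least $1/(2e^2)>1/15$. Consequently
$$\|x-w\|\le1/20\quad\Longrightarrow\quad|x|_*\ge2^n/60.\tag{3.1}$$

**Step 2. Records.** For $0\le k\le N$, a *record of depth $k$* consists of the following data.

- An integer $0\le m\le k$ and vectors $a_1,\dots,a_m,c_1,\dots,c_m\in E$. The vectors $b,a_1,\dots,a_m$ are linearly independent, and with $Z_j=\operatorname{span}\{b,a_1,\dots,a_j\}$,
$$0\ne c_j\in Z_{j-1},\qquad|a_j|_*\le4t|c_j|_*.$$
We also put $a_0=0$.
- Labels $j_1,\dots,j_k\in\{0,\dots,m\}$.
- A mapping $G:E\to E$ of type $(\frac14+(k+1)\gamma,(k+1)\gamma)$ that vanishes near $0$ and satisfies
$$\|G-D\|_\infty\le(k+1)\gamma,\qquad|Gx|_*\le(3+k/N)\,t\,|x|_*\quad(x\in E).$$

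Let $Y=\mathbb R^{N+1}$ have orthonormal basis $g_0,\dots,g_N$. A record determines an injective linear map $\Lambda:Z_m\to Y$ by the recursion
$$\Lambda b=g_0,\qquad\Lambda a_j=\tfrac14\|\Lambda c_j\|\,g_j.\tag{3.2}$$

We claim that $|x|_*\le(1+256t^2)^{j/2}\|\Lambda x\|$ on $Z_j$. This is clear for $j=0$. For $x=x'+ha_j$ with $x'\in Z_{j-1}$, the inductive hypothesis gives
$$|x|_*\le(1+256t^2)^{(j-1)/2}\big(\|\Lambda x'\|+4t|h|\,\|\Lambda c_j\|\big).$$
Since $\|\Lambda x\|^2=\|\Lambda x'\|^2+h^2\|\Lambda c_j\|^2/16$, the Cauchy–Schwarz inequality proves the claim.

Now $(1+256t^2)^{N/2}\le e^{128Nt^2}\le e^{0.32n}$. Together with (3.1), this yields
$$x\in Z_m,\quad\|x-w\|\le1/20\quad\Longrightarrow\quad\|\Lambda x\|\ge e^{n/3}/60.\tag{3.3}$$

**Step 3. A finite tree of records.** Say that a history $(x_1,\dots,x_k)\in Z_m^k$ *fits* a record if, for each $i$,
$$G=a_{j_i}\text{ near }x_i,\qquad\text{and}\qquad\|\Lambda x_i-\Lambda c_{j_i}\|<\tfrac\vartheta2\|\Lambda c_{j_i}\|\ \text{ when }j_i\ge1.\tag{3.4}$$
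This is an open condition on the history.

Inserting $0$ into $D$ at the origin with radius $\gamma/3$ gives $G=\chi D$, and hence a record of depth $0$.

Suppose that $(x_1,\dots,x_k)$ fits a record of depth $k<N$, and let $x_{k+1}\in Z_m$. We extend the record so that the longer history fits. If $x_{k+1}=0$, append the label $0$. Otherwise, if $x_{k+1}=x_i$ for some $i\le k$, append the label $j_i$.

In the remaining case put $c=c_{m+1}=x_{k+1}$. Choose $\rho\le\gamma/3$ so that $B(c,\rho)$ misses $0,x_1,\dots,x_k$. Since $Z_m\ne E$, there is $a_{m+1}\notin Z_m$ within $\vartheta\rho$ of $Gc$. Insert the constant $a_{m+1}$ into $G$ at $c$ with radius $\rho$, and append the label $m+1$.

The new mapping $G'$ differs from $G$ by at most $3\rho$, and only on $B(c,\rho)$. As $c\ne0$, taking $\rho$ small enough ensures $|G'x-Gx|_*\le(t/N)|x|_*$ for all $x$. In particular $|a_{m+1}|_*=|G'c|_*\le4t|c|_*$. So we have a record of depth $k+1$, and the longer history fits it.

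We now build a tree. Each node carries a record and a compact set $\mathcal H$ of histories that fit it. The root carries the record of depth $0$ and the empty history. At a node of depth $k<N$, consider the compact set
$$\mathcal H\times\big(Z_m\cap B(0,R)\big).$$
Each of its points has a compact relative neighbourhood all of whose points fit one extended record. Finitely many of these neighbourhoods cover the set. They, with their records, are the children of the node, and we fix an order on them.

The tree has finitely many leaves, say $\nu$, all of depth $N$.

**Step 4. Two copies of a leaf.** Fix a leaf. Let $K_j$ be the set of all entries with label $j$ in its histories, and add the origin to $K_0$. These sets are compact. They are pairwise disjoint, because $G=a_j$ near $K_j$ and the $a_j$ are distinct.

Extend $\Lambda$ by zero on $Z_m^\perp$. For small $\delta\in(0,1]$, put $W=(I-\delta^2\Lambda^*\Lambda)^{1/2}$. Define linear isometries of $E$ into $\widehat E=E\oplus Y\oplus Y$ by
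$$\iota_0x=(x,0,0),\qquad\iota_1x=(Wx,\delta\Lambda x,0),\qquad\iota_2x=(Wx,0,\delta\Lambda x).$$

For $1\le j\le m$ let $y_j=\Lambda c_j$. By (3.2), $\Lambda a_j$ is orthogonal to $y_j$ and has norm $\|y_j\|/4$. Hence there is a skew-symmetric $M_j:Y\to Y$ of norm $1/4$ with $M_jy_j=\Lambda a_j$.

On $Y\oplus Y$, insert $M_j\oplus M_j$ into the zero mapping at the origin with radius $2\|y_j\|/\vartheta$. Then insert the constant $(\Lambda a_j,0)$ at $(y_j,0)$ and the constant $(0,\Lambda a_j)$ at $(0,y_j)$, both with radius $\|y_j\|/2$. The last two balls are disjoint. The resulting mapping $\Phi_j$ is bounded and has type $(\frac14+3\gamma,3\gamma)$. It equals the respective constants within distance $\vartheta\|y_j\|/2$ of the two centres.

Choose Lipschitz functions $\psi_1,\dots,\psi_m:E\to[0,1]$ such that $\psi_j=1$ near $K_j$, with supports disjoint from each other and from $K_0$. Neither $\Phi_j$ nor $\psi_j$ depends on $\delta$. For $x\in E$ and $y\in Y\oplus Y$, set
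$$\widehat G(x,y)=\Big(Gx+\sum_{j=1}^m\psi_j(x)(W-I)a_j,\ \ \delta\sum_{j=1}^m\psi_j(x)\Phi_j(y/\delta)\Big).$$
The $\Phi_j$ are bounded and $\|W-I\|=O(\delta^2)$. Therefore $\widehat G(x,y)-\widehat G(x',y')$ equals
$$\Big(Gx-Gx',\ \ \delta\sum_j\psi_j(x)\big(\Phi_j(y/\delta)-\Phi_j(y'/\delta)\big)\Big)$$
up to an error of norm $O(\delta)\|x-x'\|$, uniformly in all four variables. Since $\sum_j\psi_j\le1$ and $(N+3)\gamma<\eta$, for small $\delta$ we have
$$\widehat G\text{ has type }(\tfrac12,\eta),\qquad\widehat G0=0,\qquad\|\widehat G(x,y)-\iota_0Dx\|\le\eta.\tag{3.5}$$

Fix such a $\delta$, small enough for two further properties. First, $\|\iota_i-\iota_0\|\le1/400$ for $i=1,2$. Second, $WK_j$ lies in an open neighbourhood of $K_j$ on which $G$ and all the $\psi_l$ are constant.

By (3.4), $\widehat G=\iota_ia_j$ near $\iota_iK_j$. Compactness now gives $\zeta\in(0,\delta/200]$ such that
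$$\widehat Gp=\iota_ia_j\quad\text{whenever}\quad\operatorname{dist}(p,\iota_iK_j)\le\zeta\qquad(i=1,2;\ 0\le j\le m).\tag{3.6}$$
We make these choices for every leaf and keep the smallest $\zeta$.

**Step 5. Embedding into $H$.** For a linear isometry $V:E\to H$, simulate the method on the input $Vb$, starting at the root. When it queries $q_k$, let $x_k$ be the orthogonal projection of $V^*q_k$ onto the space $Z_m$ of the current node. Move to the first child whose set contains $(x_1,\dots,x_k)$, and answer
$$Va_{j_k}+\eta q_k.\tag{3.7}$$
The simulation ends at a leaf $\ell(V)$, which is a Borel function of $V$. Define $x_{N+1}$ from the output $q_{N+1}$ in the same way.

Let $\widetilde E=E\oplus Y^{2\nu+1}$. Choose a subspace $H_d\subset H$ of finite dimension $d>\dim\widetilde E$, so large that
$$\frac{(N+1)R^2\dim\widetilde E}{\zeta^2(d-N-1)}\le\frac1{2\nu}.\tag{3.8}$$
For a uniformly random isometry $V:E\to H_d$, some leaf $\ell$ is reached with probability at least $1/\nu$. Fix this leaf and its data from Step 4.

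For $1\le i\le2\nu+1$, let $\iota_ix\in\widetilde E$ have component $Wx$ in $E$, component $\delta\Lambda x$ in the $i$-th copy of $Y$, and zeros elsewhere. Let $U:\widetilde E\to H_d$ be a uniformly random isometry. Each $U\iota_i$ is then uniformly distributed. Let $\mathcal E_i$ be the event that the simulation with $V=U\iota_i$ ends at $\ell$ and satisfies
$$\|U^*q_k-\iota_ix_k\|\le\zeta\qquad(1\le k\le N+1).\tag{3.9}$$

We show that $\mathbb P(\mathcal E_i)\ge1/(2\nu)$. Let $\tilde q_k$ be the points computed when the answers (3.7) are always given with the vectors and labels of $\ell$. They agree with $q_k$ whenever $\ell(U\iota_i)=\ell$.

Let $Z$ be the space $Z_m$ of the node at depth $k-1$ on the path to $\ell$. Then $\tilde q_k$ depends only on the restriction of $U$ to $\iota_iZ$. Conditionally on that restriction, $U$ sends each unit vector $z\perp\iota_iZ$ to a uniform point of the unit sphere of a subspace of dimension at least $d-N-1$. Thus
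$$\mathbb E\langle\tilde q_k,Uz\rangle^2\le R^2/(d-N-1).$$
When $\ell(U\iota_i)=\ell$, the vector $U^*q_k-\iota_ix_k$ is the projection of $U^*\tilde q_k$ onto $(\iota_iZ)^\perp$. Sum over an orthonormal basis of that space and over $k$. By Markov's inequality and (3.8), the probability that $\ell$ is reached and (3.9) fails is at most $1/(2\nu)$. This proves the bound on $\mathbb P(\mathcal E_i)$.

The $2\nu+1$ events $\mathcal E_i$ therefore cannot be pairwise disjoint. After relabelling the copies of $Y$, choose $U\in\mathcal E_1\cap\mathcal E_2$ and restrict it to $\widehat E$. Restriction preserves (3.9) for $i=1,2$. Define
$$F=U\widehat GU^*+\eta I,\qquad b_i=U\iota_ib.$$
By (3.5), $F\in\mathcal M_0$. By (3.6) and (3.9), every simulated answer (3.7) equals $Fq_k$. Hence the two simulations are the true runs of the method on this one mapping $F$, with inputs $b_1$ and $b_2$.

**Step 6. Separation of the outputs.** Let $p=U\iota_0w$. Since $w+\tau Dw=b$, (3.5) gives
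$$\|p+\tau Fp-b_i\|\le2\tau\eta+\tfrac1{400}=\tfrac3{400}.$$
So $\|p-J_{\tau F}b_i\|\le3/400$. Let $x^{(i)}\in Z_m$ be the point $x_{N+1}$ of run $i$. Assumption (b) and (3.9) give
$$\|x^{(i)}-w\|=\|\iota_ix^{(i)}-\iota_iw\|\le\zeta+\tfrac1{30}+\tfrac3{400}+\tfrac1{400}\le\tfrac1{20}.$$
By (3.3), $\|\Lambda x^{(i)}\|\ge e^{n/3}/60$. Using (3.9) and keeping only the components in $Y\oplus Y$, we obtain
$$\|X_F(b_1)-X_F(b_2)\|\ge\|\iota_1x^{(1)}-\iota_2x^{(2)}\|-2\zeta\ge\sqrt2\,\delta\,\frac{e^{n/3}}{60}-\frac\delta{100}\ge\sqrt2\,\delta\,\frac{e^{n/3}}{120}.$$
Finally, $\|b_1-b_2\|=\sqrt2\,\delta$, $n\ge\tau^2/(400N)-1$ and $120e^{1/3}<200$. ∎

The lower bound in (1.3) follows.

**Theorem 3.2.** *Let $0<\varepsilon\le1/120$, $\tau=1/(120\varepsilon)$ and $N\ge\tau$. Suppose an $N$-evaluation method on $\mathbb B$ satisfies $r_A(X_A)\le\varepsilon$ for all $A\in\mathcal M(\mathbb B)$. Then there are $A,A'\in\mathcal M(\mathbb B)$, differing by a nonzero constant vector, such that*
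$$\|X_A-X_{A'}\|\ge\frac\tau{100}\exp\Big(\frac{\tau^2}{1200N}\Big)\|A-A'\|_\infty.$$

*Proof.* For $F\in\mathcal M_0$ and $b\in\mathbb B$, put
$$A_bx=\tfrac12\big(Fx+(x-b)/\tau\big)\qquad(x\in\mathbb B).$$
This mapping belongs to $\mathcal M(\mathbb B)$, is strongly monotone with modulus $1/(2\tau)$, and vanishes at $z=J_{\tau F}b\in\mathbb B$.

For $x\in\mathbb B$ let $v=x-P_{\mathbb B}(x-A_bx)$. The projection inequality reads $\langle v-A_bx,z-x+v\rangle\le0$. Hence
$$\frac{\|x-z\|^2}{2\tau}\le\langle A_bx,x-z\rangle\le\langle v,x-z\rangle+\langle A_bx,v\rangle\le2\|v\|\,\|x-z\|.$$
So $\|X_{A_b}-z\|\le4\tau\varepsilon=1/30$. One evaluation of $A_b$ costs one evaluation of $F$, so Theorem 3.1 applies to $b\mapsto X_{A_b}$. It remains to note that $A_{b_1}-A_{b_2}=(b_2-b_1)/(2\tau)$. ∎

We return to the question of replacing (1.2) by a nonexpansive step. The length of Tseng's step lies between $\lambda(1-\lambda)r_A(x)$ and $2r_A(x)$. Any two-sided bound of this kind excludes nonexpansiveness.

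**Theorem 3.3.** *Let $m\ge1$, and let $T_Ax$ be the output of an $m$-evaluation method on $\mathbb B$ with input $x$. Suppose there are $\alpha,\beta>0$ such that*
$$\alpha\,r_A(x)\le\|x-T_Ax\|\le\beta\,r_A(x)\qquad(A\in\mathcal M(\mathbb B),\ x\in\mathbb B).$$
*Then $T_A$ fails to be nonexpansive for some $A\in\mathcal M(\mathbb B)$.*

*Proof.* Suppose every $T_A$ is nonexpansive. Put $h=\lceil480/\alpha\rceil$, and choose $s\in(0,1]$ with
$$s(\beta/\alpha+1+h\beta/4)\le1/60.$$
Let $R=4+1/s$. By rescaling and identifying $H$ with $H\oplus H$, we may assume that the hypotheses hold on the ball $B(0,R)$ of $H\oplus H$.

Let $\tau$ be a positive integer and $k=h\tau$. For $F\in\mathcal M_0$ define
$$A(x,y)=\tfrac14\big(Fx+(x-sy)/\tau,\ s(sy-x)/\tau\big).$$
This mapping is monotone and 1-Lipschitz. Given $b\in\mathbb B$, put
$$p_0=(0,b/s),\qquad z=(J_{\tau F}b,\,b/s),\qquad v=z-T_Az.$$
By (2.1), $\|p_0-z\|\le1$ and $\|Az\|\le s/(4\tau)$. Hence $\|v\|\le\beta s/(4\tau)$.

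The mapping $T_A+v$ is nonexpansive and fixes $z$, so it preserves $B(z,1)$. On that ball $r_A(p)=\|Ap\|$, by the choice of $R$. Let $p_k$ and $p_k'=(x',y')$ be the iterates of Lemma 2.2 for $T_A$ and $T_A+v$, both started at $p_0$. Then
$$\|p_k-p_k'\|\le k\|v\|,\qquad\|Ap_k'\|\le(2/k+\|v\|)/\alpha,\qquad\|sy'-b\|\le s.$$
Moreover,
$$\|x'-J_{\tau F}b\|\le\|x'+\tau Fx'-b\|\le4\tau\|Ap_k'\|+s.$$
The distance from the first component of $p_k$ to $J_{\tau F}b$ is therefore at most
$$\frac8{\alpha h}+s\Big(\frac\beta\alpha+1+\frac{h\beta}4\Big)\le\frac1{30}.$$

This component is computed with $N=mh\tau$ evaluations of $F$, and it is $(1/s)$-Lipschitz in $b$ by Lemma 2.2(b). Theorem 3.1 gives $200/s\ge\exp(\tau/(1200mh))$. This is false for large $\tau$. ∎

## 4. UPPER BOUND THEOREM

We add an anchor to Tseng's step. For $A\in\mathcal M(C)$, $u\in C$, $\mu\in(0,1]$ and $\lambda\in(0,1/2]$, define $x\mapsto x^+$ on $C$ by
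$$y=P_C\Big(\frac{x-\lambda Ax+\lambda\mu u}{1+\lambda\mu}\Big),\qquad x^+=P_C\big(y-\lambda(Ay-Ax)\big).\tag{4.1}$$
Let $z(\mu,u)$ be the unique zero of $A+N_C+\mu(I-u)$. The step makes progress of order $\lambda\mu$, while its expansion is only of order $\lambda^2$.

**Lemma 4.1.** *(a) With $z=z(\mu,u)$, we have $\|x^+-z\|\le e^{-\lambda\mu/4}\|x-z\|$.*

*(b) For two sets of data $(A,x,u)$ and $(A',x',u')$ with the same $\lambda,\mu$,*
$$\|x^+-x'^+\|\le(1+4\lambda^2)\max\{\|x-x'\|,\|u-u'\|\}+4\lambda\|A-A'\|_\infty.$$

*Proof.* Put $v=y-\lambda(Ay-Ax)$ and $s=\lambda\mu$. The definition of $y$ gives
$$x-v\in\lambda(A+N_C)y+s(y-u).\tag{4.2}$$
We use the identity
$$\|v-z\|^2=\|x-z\|^2-2\langle x-v,y-z\rangle+\|v-y\|^2-\|x-y\|^2,\tag{4.3}$$
which holds for arbitrary vectors.

(a) By (4.2) and monotonicity, $\langle x-v,y-z\rangle\ge s\|y-z\|^2$. Also $\|v-y\|\le\frac12\|x-y\|$. Therefore
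$$\|x^+-z\|^2\le\|x-z\|^2-2s\|y-z\|^2-\tfrac34\|x-y\|^2\le(1-s/2)\|x-z\|^2.$$

(b) First let $A=A'$. Write $\Delta x=x-x'$, and similarly for the other variables, and put $M=\max\{\|\Delta x\|,\|\Delta u\|\}$. Then $\|\Delta y\|\le\frac32M$ and $\|\Delta v-\Delta y\|\le\frac52\lambda M$. By (4.2),
$$2\langle\Delta x-\Delta v,\Delta y\rangle\ge s\big(\|\Delta y\|^2-\|\Delta u\|^2\big).$$
Apply (4.3) to the differences, with $z=0$, and use $s\|\Delta y\|^2+\|\Delta x-\Delta y\|^2\ge\frac s{1+s}\|\Delta x\|^2$. This gives
$$\|\Delta v\|^2\le\Big(\frac1{1+s}+s+\frac{25}4\lambda^2\Big)M^2\le(1+8\lambda^2)M^2.$$

Next keep $x,u$ fixed and let $e=\|A-A'\|_\infty$. Replacing $A$ by $A'$ moves $y$ by at most $\lambda e$, and hence moves $v$ by at most $(3\lambda+\lambda^2)e\le4\lambda e$. The triangle inequality completes the proof. ∎

The algorithm runs (4.1) in stages. It follows the recursive regularization of Allen-Zhu [1], which Chen and Luo [5] adapted to minimax problems.

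Given $\varepsilon\in(0,1]$ and $N\ge672/\varepsilon$, choose the integer $l$ with $\varepsilon/12<2^{-l}\le\varepsilon/6$. Put
$$\lambda=\frac{336}{N\varepsilon},\qquad\mu_j=2^{j-l},\qquad k_j=\Big\lceil\frac6{\lambda\mu_j}\Big\rceil.$$
Fix $x_0=u_0\in C$ independently of $A$. For $j=0,\dots,l$, compute
$$\begin{cases}x_{j+1}=\text{the result of $k_j$ steps (4.1) from $x_j$, with $(\mu,u)=(\mu_j,u_j)$},\\ u_{j+1}=\frac12(u_j+x_{j+1}).\end{cases}\tag{4.4}$$
The output is $X_A=x_{l+1}$.

**Theorem 4.2.** *Suppose that*

*(a) $C$ has diameter at most $2$;*

*(b) $0<\varepsilon\le1$ and $N\ge672/\varepsilon$.*

*Then algorithm (4.4) has the following properties for all $A,A'\in\mathcal M(C)$.*

*(i) It uses at most $N$ evaluations, all at points of $C$.*

*(ii) $r_A(X_A)\le\varepsilon$.*

*(iii) $\displaystyle\|X_A-X_{A'}\|\le\frac{672}\varepsilon\exp\Big(\frac{672\cdot336}{N\varepsilon^2}\Big)\|A-A'\|_\infty$.*

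*Proof.* (i) The total number of steps is
$$k=\sum_jk_j\le\frac{14}{\lambda\mu_0}\le\frac{168}{\lambda\varepsilon}=\frac N2.$$
Each step evaluates $A$ at two points of $C$.

(ii) Let $z_j=z(\mu_j,u_j)$. By Lemma 4.1(a), $\|x_{j+1}-z_j\|\le\frac14\|x_j-z_j\|$. For $j<l$ we have
$$\mu_{j+1}(I-u_{j+1})=\mu_j(I-u_j)+\mu_j(I-x_{j+1}).$$
Thus $z_{j+1}$ is the image of $x_{j+1}$ under a resolvent of $A+N_C+\mu_j(I-u_j)$. This resolvent fixes $z_j$. By (2.1), both $\|x_{j+1}-z_{j+1}\|$ and $\|z_{j+1}-z_j\|$ are at most $\|x_{j+1}-z_j\|$. Induction gives
$$\|x_{j+1}-z_j\|\le2\cdot4^{-j-1}\qquad(0\le j\le l).$$

Put $w_j=\mu_j(u_j-z_j)\in(A+N_C)z_j$. Then $\|w_0\|\le2\mu_0$ and
$$\|w_{j+1}-w_j\|=\mu_j\|(z_j-z_{j+1})+(x_{j+1}-z_{j+1})\|\le2^{-j}\mu_0.$$
So $\|w_l\|\le4\mu_0$. Since $z_l=P_C(z_l-Az_l+w_l)$, we get $r_A(z_l)\le4\mu_0$. The function $r_A$ is 3-Lipschitz, and hence
$$r_A(x_{l+1})\le4\mu_0+\tfrac32\mu_0^2\le\varepsilon.$$

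(iii) Compare the runs on $A$ and $A'$. Let $M$ be the larger of the distance between the current points and the distance between the current anchors. Initially $M=0$. An anchor update does not increase $M$. By Lemma 4.1(b), a step replaces $M$ by at most $(1+4\lambda^2)M+4\lambda\|A-A'\|_\infty$. At the end, therefore,
$$M\le4\lambda k\,e^{4\lambda^2k}\|A-A'\|_\infty.$$
The assertion follows from $4\lambda k\le672/\varepsilon$. ∎

Theorems 3.2 and 4.2 together prove (1.3).

**Remark 4.3.** The exponent in Theorem 3.1 is also sharp up to a constant when $N\ge70\tau$. Take $C=\mathbb B$, $u=b$, $\mu=1/\tau$, $k=\lfloor N/2\rfloor$ and $\lambda=17\tau/k$. By Lemma 4.1, $k$ steps (4.1) from $b$ approximate $J_{\tau F}b$ within $1/30$. The result is Lipschitz in $b$ with constant at most $\exp(3500\tau^2/N)$.

**Remark 4.4.** The lower bounds apply to deterministic methods for the common solution problem of [12, 18], since its nonexpansive mapping may be the identity.

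They are worst-case statements about Lipschitz constants, and the construction uses a very high dimension and very small perturbations. Smallness cannot be avoided in general. By Lemma 4.1(a) with $\lambda=1/2$, $O(\tau\log(2/\delta))$ evaluations approximate the resolvent within $\delta$, and then
$$\|X_F(b_1)-X_F(b_2)\|\le\|b_1-b_2\|+2\delta.$$
This is why our results are consistent with [21]. We make no claim about randomized methods or about a fixed low dimension.
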